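# Borrowed purity changes the asymptotic rate of multi-party purity distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocols for local purity distillation borrow pure ancillas and subtract them from the yield. We ask whether this loan can be removed when $\ell$ parties on a line have unlimited maximally mixed ancillas and unlimited one-way classical communication. For $\ell\ge3$ it cannot, even in the asymptotic i.i.d. limit. The infimum, over all states, of the ratio between the rates without and with a loan is exactly $(64/9\pi^2)^{\ell-2}$. For an explicit three-party state, $\Theta(\log\frac1\varepsilon)$ borrowed qubits are necessary and sufficient to reach the optimal asymptotic rate with error $\varepsilon$. The rate without a loan is discontinuous at this state.

## 1 Introduction

Erasing a bit costs work [Lan61], so a thermodynamic account of a protocol must charge for its pure ancillas. In the framework of noisy operations [HHO03], only unitaries, partial traces and maximally mixed states are free. In local purity distillation, separated parties use these operations and a dephasing channel to extract pure qubits from a shared state.

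Devetak [Dev05] found the asymptotic rate for two parties and one-way communication. His protocol takes a *loan* of pure ancillas. He observed that the loan can have arbitrarily small rate, and that it is unnecessary if the sender's marginal is not maximally mixed. Chakraborty, Nema and Buscemi [CNB22] gave a one-shot protocol, again with a loan, and left the multi-party case open. The two-party loan was later reduced to $O(\log\frac1\varepsilon)$ qubits [BCJ+24]. Achievable rates are also known for two senders who report separately to one receiver [AP22, BP26].

These results suggest that the loan is a technical convenience, and we know of no published lower bound on it. We show that, once a party can act on a message and pass it on, the loan affects the first-order rate. We also determine exactly how large this effect can be.

### 1.1 The Task

We write $\tau$ for the maximally mixed state of any system. Further notation is in Appendix A.

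**Definition 1 (one-way $\varepsilon$-code).** Parties $1,\dots,\ell$ share $\rho^{A_1\cdots A_\ell}$ and act in order. Party $i$:

1. receives a register $X_{i-1}$;
2. appends a maximally mixed register $F_i$ of any finite dimension, and borrows a pure ancilla $C_i$ of dimension $k_i$;
3. applies a unitary $X_{i-1}A_iF_iC_i\to P_iG_iX_i$ and discards $G_i$;
4. sends $X_i$ to the next party through a completely dephasing channel.

The registers $X_0$ and $X_\ell$ are trivial. The final state $\sigma$ of $P_1\cdots P_\ell$ must satisfy $\langle0|\sigma|0\rangle\ge1-\varepsilon$. The rate of the code is $\sum_i(\log d_{P_i}-\log k_i)$.

For $\ell=2$ this is the task of [CNB22], with the free noise registers written out. Since outputs can be dephased for free, our error criterion is equivalent to trace-norm error $2\varepsilon$. Classical randomness does not help, because the success probability is linear in the strategy. Messages can be relayed, so each party may address any later one.

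**Definition 2 (rates with a bounded loan).** For $k\in\{1,2,\dots,\infty\}$, let $\kappa_{k,\varepsilon}(\rho)$ be the supremum of the rates of $\varepsilon$-codes with all $k_i\le k$. Set
$$R_{k,\varepsilon}(\rho)=\limsup_{n\to\infty}\tfrac1n\,\kappa_{k,\varepsilon}(\rho^{\otimes n}),\qquad R_k(\rho)=\lim_{\varepsilon\to0}R_{k,\varepsilon}(\rho).$$

The bound $k$ applies to the whole block of $n$ copies. Thus $R_1$ is the rate without a loan, and $R_\infty$ is the rate with an unrestricted one.

### 1.2 Results

Put $c=8/(3\pi)$ and $\alpha=c^2\approx0.7205$.

**Theorem 1 (Worst-case value of the loan).** For every $\ell\ge2$,
$$\inf_\rho\frac{R_1(\rho)}{R_\infty(\rho)}=\alpha^{\ell-2},$$
where the infimum is over all finite-dimensional $\ell$-party states with $R_\infty(\rho)>0$.

**Theorem 2 (Size of the loan).** There is an explicit three-party state $\rho_*$, in which the first party holds one qubit, with $R_\infty(\rho_*)=R_*\approx5.79$ and
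$$(1-\varepsilon)\,R_{k,\varepsilon}(\rho_*)\le R_*-\frac1{1296\,k^3}\tag{1}$$
for all finite $k$ and all $\varepsilon\in(0,1)$. This bound holds even if the second and third parties borrow without limit. The least $k$ with $R_{k,\varepsilon}(\rho_*)\ge R_*$ satisfies
$$\tfrac13\log\tfrac1\varepsilon-5\le\log k\le\log\tfrac1\varepsilon+2.$$
Moreover, $R_1$ is discontinuous at $\rho_*$.

The upper bound on $k$ comes from a one-shot statement, which extends the small loan of [BCJ+24] to any number of parties.

**Theorem 3 (Small loans suffice).** For every $\ell$-party state $\rho$, every $k\ge2$ and every $\varepsilon\le\frac12$,
$$\kappa_{k,\varepsilon'}(\rho)\ge\kappa_{\infty,\varepsilon}(\rho)-\ell\log k-2,\qquad\text{where }\varepsilon'=\big(\sqrt\varepsilon+\sqrt{\ell/k}\big)^2.$$
Consequently $R_{k,\delta}(\rho)\ge R_\infty(\rho)$ whenever $\ell/k<\delta<1$.

Several ingredients have precedents.

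- The constant $\alpha$ appears in Montanaro's work on distinguishing random states [Mon07]. It also appears in the polar rounding of Bandeira, Kennedy and Singer [BKS16], which Lemma 2 follows.
- Kotowski and Oszmaniec [KO25] showed that projective measurements simulate any POVM up to a constant factor.
- Treating all copies but one as a maximally mixed ancilla is an idea used by Haagerup and Musat [HM11].
- Our examples use quantum random access codes [ANTV02] and the uncertainty relation for anticommuting observables [WW08].

The main new steps are Lemmas 4 and 5. Lemma 4 turns a single-copy limitation into a bound on the i.i.d. rate. Lemma 5 holds for any amount of noise and composes along the line with the same constant at each party.

Section 2 gives an informal overview. Section 3 states the lemmas, Section 4 derives the theorems, and Section 5 proves the lemmas.

## 2 Overview of the construction

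### 2.1 A bad example

Suppose Alice holds one of the three trine states of a qubit and Bob holds its label. Without a loan, Alice can only measure her qubit and her noise in an orthonormal basis. No such measurement realizes the trine POVM, so one might expect a loss of rate.

There is none. Using noise, Alice can produce a short list of candidate outcomes for a whole block, one of which is almost surely genuine. The uncertainty about which one is genuine costs Bob only a bounded amount of entropy per block.

### 2.2 A way around the bad example

A list is much less useful to someone who must act on the outcome. We therefore give Bob a random access code for several bits. A third party, Charlie, holds an index and the corresponding bit. Alice holds a quantum hint about the index.

Bob has to choose which bit to decode. His system is independent of the index, so he cannot tell which of Alice's candidates is genuine. The rate is then governed by the probability of guessing each index from her message. For more parties, we split the hint among $\ell-2$ holders.

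## 3 Technical lemmas

### 3.1 Codes and tests

In a *one-way test*, each party $i<\ell$ measures $A_i$ with a finite rank-one POVM that may depend on the earlier outcomes. Given the history $h$, the last party accepts according to an operator $0\le T_h\le I$. We write $T$ for the overall acceptance operator.

**Lemma 1.** Checking that all outputs of an $\varepsilon$-code of rate $R$ equal $0$ gives a one-way test with $\operatorname{Tr}T\rho\ge1-\varepsilon$ and $\operatorname{Tr}T\tau\le2^{-R}$.

**Lemma 2.** Let $T$ be a one-way test with $\operatorname{Tr}T\rho\ge1-\varepsilon$. For each $i<\ell$ choose one of two options:

- **(A)** a loan of dimension $k_i$, no noise, and $\lambda_i=\sqrt{k_i/(k_i+1)}$;
- **(B)** no loan, any $\lambda_i\in(0,c)$, and a sufficiently large noise register.

Then there are a random strategy for the parties $i<\ell$ and a random operator $0\le\Lambda\le I$ on $X_{\ell-1}A_\ell$ with the following properties. Each of these parties applies a unitary controlled by the incoming message and forwards everything. If $\omega$ is the resulting state of $X_{\ell-1}A_\ell$ and $p=\mathbb E\operatorname{Tr}\Lambda\omega$, then
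$$\mathbb E\operatorname{Tr}\Lambda\tau=\operatorname{Tr}T\tau,\qquad\arccos\sqrt p\le\arccos\Big(\prod_i\lambda_i\Big)+\arcsin\sqrt\varepsilon.$$

**Corollary 3.**

(a) Let $k,\varepsilon,\varepsilon'$ be as in Theorem 3. Every one-way test with $\operatorname{Tr}T\rho\ge1-\varepsilon$ gives
$$\kappa_{k,\varepsilon'}(\rho)\ge-\log\operatorname{Tr}T\tau-\ell\log k-2.$$

(b) Every one-way measurement $\mathcal M$ by the $\ell$ parties gives $R_\infty(\rho)\ge D(\mathcal M(\rho)\|\mathcal M(\tau))$.

### 3.2 Relay states

Let $\varrho_1,\dots,\varrho_N$, with $N\ge2$, be positive operators on $A_1\cdots A_m$ that sum to $\tau$. They describe a label $Z$, with $\Pr[Z=z]=\operatorname{Tr}\varrho_z$, and a hint about it shared by $m$ parties.

Let $\Gamma_1,\dots,\Gamma_N$ be anticommuting Hermitian unitaries. For $s\in\{\pm1\}^N$ define the state
$$\gamma_s=\Big(I+N^{-1/2}\sum_zs_z\Gamma_z\Big)\Big/\operatorname{Tr}I.$$
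The *relay state* with $r$ registers is the $(m+2)$-party state
$$\rho=\sum_z\varrho_z\otimes\mathop{\mathbb E}_{s^1,\dots,s^r}\Big[\big(\gamma_{s^1}\otimes\cdots\otimes\gamma_{s^r}\big)^{\rm Bob}\otimes|z,s^1_z,\dots,s^r_z\rangle\langle z,s^1_z,\dots,s^r_z|^{\rm Charlie}\Big],$$
where the $s^j$ are independent and uniform. The hint holders act first, then Bob, then Charlie.

With $h_2$ the binary entropy, put
$$g(y)=1-h_2\Big(\frac{1+y}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)},\qquad g_N=g(N^{-1/2}).$$

Given a code, measure the outputs and the garbage of the hint holders in the computational basis. This does not change the success probability. The *record* $\hat X_i$ consists of the values of $P_1G_1\cdots P_iG_iX_i$. It is the outcome of an orthonormal basis measurement on $\hat X_{i-1}A_iF_iC_i$.

**Lemma 4.** Let $\rho$ be a relay state.

(a) Every $\varepsilon$-code of rate $R$ for $\rho^{\otimes n}$, with any loans and with record $X=\hat X_m$, satisfies
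$$(1-\varepsilon)R-1\le n\log N-H(Z^n|X)+rg_N\sum_{t=1}^np_{\rm guess}(Z_t|X).$$

(b) If $X$ is the outcome of local POVMs on one copy of the hint, then
$$R_\infty(\rho)\ge\log N-H(Z|X)+rg_N\,p_{\rm guess}(Z|X).$$

### 3.3 Choosing the hint

**Lemma 5.** For every $\eta\in(0,1)$ there are a dimension $d$ and finitely many operators $0\le\Pi_z\le I$ on $\mathbb C^d$, summing to a multiple of $I$, such that:

(a) some POVM $\{M_z\}$ has $\sum_z\operatorname{Tr}M_z\Pi_z\ge(1-\eta)d$;

(b) for every $f$, every $0\le\Phi\le I$ on $\mathbb C^f$ and every orthonormal basis $\{v_y\}$ of $\mathbb C^d\otimes\mathbb C^f$,
$$\sum_y\max_z\,\langle v_y|\Pi_z\otimes\Phi|v_y\rangle^2\le\alpha^2d\operatorname{Tr}\Phi^2+\eta\,df.$$

The *trine hint* has $m=1$, $N=3$ and $\varrho_z=\frac13|u_z\rangle\langle u_z|$, where $u_z=(|0\rangle+e^{2\pi iz/3}|1\rangle)/\sqrt2$.

**Lemma 6.** Let $X$ be the outcome of a POVM on $n$ trine hints, and let $e_t=\frac23-p_{\rm guess}(Z_t|X)$.

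(a) We have $e_t\ge0$ and $n\log3-H(Z^n|X)\le\sum_t(\frac13+7e_t)$.

(b) If $X$ is the record of a party whose loan has dimension at most $k$, and $(3/2)^n\ge2k$, then $\frac1n\sum_te_t\ge1/(1296k^3)$.

## 4 The rates with and without a loan

### 4.1 Proof of Theorem 3

Combine Lemma 1 with Corollary 3(a). For the last assertion, choose $\varepsilon>0$ so small that $\varepsilon'\le\delta$, and apply the bound to $\rho^{\otimes n}$. ∎

### 4.2 Proof of Theorem 1

**A protocol without a loan.** Fix $0<R<R_\infty(\rho)$ and $\theta<\alpha^{\ell-2}$. For every $\varepsilon>0$ there are arbitrarily large $n$ for which $\rho^{\otimes n}$ has an $\varepsilon$-code of rate at least $nR$.

Apply Lemmas 1 and 2 to such a code. Use option (B) for the first $\ell-2$ parties, and option (A) with loan dimension $k$ for party $\ell-1$. We can fix $\varepsilon$, $k$ and the $\lambda_i$, independently of $n$, so that $p\ge\theta$. Data processing and joint convexity give
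$$\mathbb E\,D(\omega\|\tau)\ge p\log\frac1{\operatorname{Tr}T\tau}-1\ge\theta nR-1.$$
Fix a realization with $D(\omega\|\tau)\ge\theta nR-1$.

It remains to remove the loan of party $\ell-1$. On message $x$, this party applies a unitary $U_x$ to its system $A^1$ and the borrowed ancilla. Replace that step by the following.

1. Append maximally mixed $k$-dimensional registers $C^1,\dots,C^L$, and maximally mixed registers $A^2,\dots,A^L$ of the same size as $A^1$.
2. Let $J$ be the first index for which $C^J$ has the value $0$. If there is one, swap $A^1$ with $A^J$. This is a controlled unitary.
3. Apply $U_x$ to every pair $A^jC^j$, and forward everything.

The last party's state $\omega'$ is a mixture over the $L+1$ possibilities for $J$. Whenever $J$ exists, the corresponding component has $\omega$ as a marginal. Mixing adds at most $\log(L+1)$ to the average entropy, so
$$D(\omega'\|\tau)\ge\big(1-(1-1/k)^L\big)D(\omega\|\tau)-\log(L+1).$$
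Repeating the procedure on independent blocks and using Fact 1 gives $R_1(\rho)\ge D(\omega'\|\tau)/n$. Let $n\to\infty$ and then $L\to\infty$. We obtain $R_1\ge\theta R$, and hence $R_1\ge\alpha^{\ell-2}R_\infty$.

**States approaching the bound.** For $\ell=2$ it suffices that $R_1\le R_\infty$. Let $m=\ell-2\ge1$. Take the operators of Lemma 5, with $\sum_z\Pi_z=wI$, and form the relay state with the product hint
$$\varrho_{z_1\cdots z_m}=\bigotimes_{i=1}^m\frac{\Pi_{z_i}}{wd}.$$
Lemmas 4(b) and 5(a) give
$$R_\infty\ge rg_N\,w^{-m}(1-\eta)^m.\tag{2}$$

Now consider a code for $n$ copies without a loan, and fix a copy $t$. Write $Z_t=(Z_{t,1},\dots,Z_{t,m})$ and define
$$\varphi_i(x)=w^i\,|\hat X_i|\max_{z_1,\dots,z_i}\Pr\big[\hat X_i=x,\ Z_{t,1}=z_1,\dots,Z_{t,i}=z_i\big],\qquad\varphi_0=1.$$

The other $n-1$ hints of party $i$ are maximally mixed and independent of $(\hat X_{i-1},Z_t)$. Together with $F_i$ they form a noise register, say of dimension $f_i$, and $|\hat X_i|=d\,f_i\,|\hat X_{i-1}|$. Let $\{v_y\}$ be the basis that produces $\hat X_i$. Born's rule gives
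$$\varphi_i(y)\le\max_z\,\langle v_y|\Pi_z\otimes\Phi|v_y\rangle,\qquad\Phi=\operatorname{diag}(\varphi_{i-1})\otimes I_{f_i}.$$
By induction $\varphi_i\le1$, so Lemma 5(b) applies at every step. With $\operatorname{avg}$ the uniform average, it reads
$$\operatorname{avg}\varphi_i^2\le\alpha^2\operatorname{avg}\varphi_{i-1}^2+\eta.$$
By Cauchy–Schwarz,
$$p_{\rm guess}(Z_t|\hat X_m)=w^{-m}\operatorname{avg}\varphi_m\le w^{-m}\sqrt{\alpha^{2m}+m\eta}.$$
Lemma 4(a) now yields
$$R_1\le\log N+rg_N\,w^{-m}\sqrt{\alpha^{2m}+m\eta}.\tag{3}$$
Divide (3) by (2), let $r\to\infty$, and then let $\eta\to0$. ∎

### 4.3 Proof of Theorem 2

Let $\rho_*$ be the relay state with the trine hint, with $r=32$, and with the Pauli matrices as the $\Gamma_z$. Alice holds one qubit, Bob holds 32 qubits, and Charlie holds a trit and 32 bits. Put
$$R_*=\tfrac13+\tfrac{64}3g_3\approx5.79.$$

The trine POVM $\{\frac23|u_z\rangle\langle u_z|\}$ gives the posterior $(\frac23,\frac16,\frac16)$, whose entropy is $\log3-\frac13$. Hence $R_\infty(\rho_*)\ge R_*$ by Lemma 4(b).

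The first two terms of the series for $g$ give $g_3\ge(\frac16+\frac1{108})/\ln2>\frac14$. By Lemmas 4(a) and 6(a), every $\varepsilon$-code of rate $R$ for $n$ copies satisfies
$$(1-\varepsilon)R-1\le nR_*-(32g_3-7)\sum_te_t\le nR_*-\sum_te_t.$$
This proves $R_\infty(\rho_*)=R_*$. With Lemma 6(b), which restricts only Alice's loan, it also proves (1).

If $R_{k,\varepsilon}\ge R_*$, then (1) forces $k^3\ge1/(1296R_*\varepsilon)\ge2^{-15}/\varepsilon$. Conversely, $k=\lfloor3/\varepsilon\rfloor+1\le4/\varepsilon$ suffices by Theorem 3.

Finally, for $\delta\in(0,1)$ let $\rho_\delta=(1-\delta)\rho_*+\delta\,|0\rangle\langle0|\otimes\tau$. Alice's marginal is no longer maximally mixed. By Fact 1, she can distill the ancillas required by Theorem 3, to any fixed accuracy, from a number of copies independent of $n$. She sends the other parties their shares through the dephasing channel, which preserves $|0\rangle$. Hence $R_1(\rho_\delta)=R_\infty(\rho_\delta)$.

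Let $\mathcal M$ be the measurement in the proof of Lemma 4(b), with the trine POVM for Alice. By Corollary 3(b),
$$\liminf_{\delta\to0}R_1(\rho_\delta)\ge D(\mathcal M(\rho_*)\|\mathcal M(\tau))=R_*>R_1(\rho_*).\qquad∎$$

**Remark.** Performing the trine POVM and recording its outcome can be made a unital channel on a qubit and a qutrit. If all local unital channels were free, $\rho_*$ would therefore yield $R_*$ without a loan. So unital channels and noisy operations give different asymptotic rates in this task.

## 5 Proof of main lemmas and corollaries

### 5.1 Proof of Lemma 1

Given the incoming message, the values of $P_i$ and $X_i$ are the outcome of a POVM on $A_i$. Refining these POVMs to rank one gives a one-way test with $\operatorname{Tr}T\rho\ge1-\varepsilon$.

On input $\tau$, use $|0\rangle\langle0|^{C_i}\le k_i\tau$. All remaining operations map maximally mixed states to maximally mixed states. Hence $\operatorname{Tr}T\tau\le\prod_i(k_i/d_{P_i})=2^{-R}$. ∎

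### 5.2 Proof of Lemma 2

**One measurement.** Consider a rank-one POVM $\{d\,q_a|u_a\rangle\langle u_a|\}$ on $\mathbb C^d$, where the $u_a$ are unit vectors and $q$ is a probability distribution. Let $k$ and $f$ be the loan and noise dimensions, and put $D=df$.

For $j=1,\dots,kD$, independently draw a label $a_j\sim q$ and a Haar-random unit vector $w_j\in\mathbb C^f$. Set
$$W=k^{-1/2}\sum_j|j\rangle\langle u_{a_j}\otimes w_j|,\qquad S=W^\dagger W.$$
Then $\mathbb ES=I$. We claim that $\mathbb E\sqrt S\ge\lambda I$, with $\lambda$ as in the chosen option.

For option (A), put $\beta=1+1/k$. Expanding the square gives $\mathbb ES^2=(\beta-\frac1{kD})I$. As in [Mon07], the inequality $y(y-1)^2(y+2)\ge0$ for $y\ge0$ gives
$$\sqrt S\ge\frac{3S-S^2/\beta}{2\sqrt\beta}.$$
Hence $\mathbb E\sqrt S\ge\beta^{-1/2}I$.

For option (B), we have $k=1$. Expand $\mathbb ES^s$ according to the partition of the $s$ factors into equal indices. A partition with $b$ blocks occurs $(1+o(1))D^b$ times as $f\to\infty$.

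- If the partition is non-crossing, each occurrence has mean $D^{-b}I$. To see this, repeatedly average out a block of consecutive equal projectors.
- If it is crossing, each occurrence has a mean of norm $O(f^{-b-1})$, by Fact 3.

So $\mathbb ES^s$ differs by $o(1)$ in norm from the $s$-th Catalan number times $I$. Apply the method of moments to the mean spectral measure of $S$ in an arbitrary sequence of unit vectors. Fact 4 gives $\|\mathbb E\sqrt S-cI\|\to0$, which proves the claim.

Write $W=V_0\sqrt S$ with $V_0$ an isometry, and put $B=\lambda(\mathbb E\sqrt S)^{-1}\le I$. With an independent uniform sign,
$$V=V_0\big(B\pm i\sqrt{I-B^2}\big)$$
is an isometry from $\mathbb C^D$ to $\mathbb C^{kD}$, and $\mathbb EW^\dagger V=\lambda I$. It can be implemented by a unitary with a pure ancilla of dimension $k$.

**The whole test.** Proceed along the line. Each possible message $x=(j_1,\dots,j_{i-1})$ determines a history through its labels, and hence a POVM for party $i$. Draw a fresh pair $(W_x,V_x)$ for that POVM. The test contains finitely many POVMs, so one noise dimension per party suffices. Party $i$ applies $V_x$ and forwards $(x,j_i)$.

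Let $\Lambda=\sum_x|x\rangle\langle x|\otimes T_{h(x)}$, where $h(x)$ is the history of the final message $x$. Let $\mathcal W$ and $\mathcal V$ be the compositions of the controlled maps $W_x$ and $V_x$, respectively. Averaging from party $\ell-1$ back to party $1$ gives
$$\mathbb E\,\mathcal W^\dagger\mathcal W=I,\qquad\mathbb E\,\mathcal W^\dagger\mathcal V=\Big(\prod_i\lambda_i\Big)I,\qquad\mathbb E\,\mathcal W^\dagger\Lambda\mathcal W=T\otimes I,$$
and also $\mathbb E\operatorname{Tr}\Lambda\tau=\operatorname{Tr}T\tau$. Dephasing does not affect $\operatorname{Tr}\Lambda\omega$, because messages are used only as controls.

Let $\psi$ purify $\rho$ together with the noise. In the $L^2$ space of random vectors, $\mathcal W\psi$ and $\mathcal V\psi$ are unit vectors with inner product $\prod_i\lambda_i$. Put $p'=\operatorname{Tr}T\rho$. Splitting $I=\Lambda+(I-\Lambda)$ and applying Cauchy–Schwarz to both parts gives
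$$\prod_i\lambda_i\le\sqrt{pp'}+\sqrt{(1-p)(1-p')}=\cos\big(\arccos\sqrt p-\arccos\sqrt{p'}\big).$$
Since $\arccos\sqrt{p'}\le\arcsin\sqrt\varepsilon$, the lemma follows. ∎

### 5.3 Proof of Corollary 3

(a) Use option (A) with every $k_i=k$. Then $\prod_i\lambda_i^2\ge1-(\ell-1)/k$, so
$$1-p\le\big(\sqrt\varepsilon+\sqrt{(\ell-1)/k}\big)^2\le\varepsilon'-1/k.$$
The last party's total dimension is $D=k^{\ell-1}d_{A_1\cdots A_\ell}$, so $\mathbb E\operatorname{Tr}\Lambda=k^{\ell-1}\operatorname{Tr}T$. By Markov's inequality, some realization has
$$\operatorname{Tr}\Lambda\le\mu:=k^\ell\operatorname{Tr}T,\qquad\operatorname{Tr}\Lambda\omega\ge p-1/k\ge1-\varepsilon'.$$
Here $\mu\ge1$, since $\operatorname{Tr}T\ge\frac12$.

Let $q=\lfloor D/\lceil\mu\rceil\rfloor$. If $q=0$, the claimed rate is negative and there is nothing to prove. Otherwise, the top $\lceil\mu\rceil$ eigenvectors of $\omega$ carry weight at least $1-\varepsilon'$. After a $q$-dimensional noise register is appended, that weight lies in a subspace of dimension $q\lceil\mu\rceil\le D$. A unitary maps this subspace into $|0\rangle^P\otimes G$, with $d_P=q$ and $d_G=D$. Since $q\ge D/(4\mu)$, subtracting the loan $(\ell-1)\log k$ gives the claim.

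(b) Apply $\mathcal M$ to each of $n$ copies. The classical Stein lemma gives one-way tests with $\operatorname{Tr}T\rho^{\otimes n}\to1$ and $-\frac1n\log\operatorname{Tr}T\tau\to D(\mathcal M(\rho)\|\mathcal M(\tau))$. Apply (a) with $k$ fixed and arbitrarily large. ∎

### 5.4 Proof of Lemma 4

(a) Let $Y$ consist of the values of Bob's output, garbage and message. Given $X$, it is the outcome of a POVM on his $nr$ registers. Index these registers by $u$. Let $S^u$ be the string encoded in register $u$, and let $t(u)$ be the copy to which it belongs. Charlie holds $Z^n$ and $U=(S^u_{Z_{t(u)}})_u$.

Charlie's input is classical, so the probability of acceptance is a function of $(X,Y,Z^n,U)$. The joint marginal of all the other parties is $\tau$. On input $\tau$, the pair $(X,Y)$ therefore has the same law as on input $\rho^{\otimes n}$, while $(Z^n,U)$ is uniform and independent of it.

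On input $\rho^{\otimes n}$, the strings $S^u$ are independent of $(X,Z^n)$. Given $X$, the strings and $Y$ are jointly independent of $Z^n$. The relative entropy between the two laws of $(X,Y,Z^n,U)$ is thus
$$n\log N-H(Z^n|X)+I(Y:U|XZ^n).\tag{4}$$
By Lemma 1 and data processing, (4) is at least $(1-\varepsilon)R-1$.

It remains to bound the last term. Define
$$\iota_{u,x}(z)=I(YS^{<u}:S^u_z\mid X=x),$$
where $S^{<u}$ contains the *entire* earlier strings. This quantity does not depend on the labels of the other copies. The chain rule and the independence of the strings give
$$I(Y:U\mid X=x,Z^n=z^n)\le\sum_u\iota_{u,x}(z_{t(u)}).\tag{5}$$

For fixed $x$, the pair $(Y,S^{<u})$ is the outcome of a POVM on register $u$ alone. For a nonzero element $E$ of this POVM, put $v_z=\operatorname{Tr}(E\Gamma_z)/\operatorname{Tr}E$. The posterior mean of $S^u_z$ is $v_z/\sqrt N$.

Anticommutation gives $(\sum_zv_z\Gamma_z)^2=\|v\|^2I$. Hence $\|v\|^2\le\|v\|$, that is, $\sum_zv_z^2\le1$. The series for $g$ shows that $g(v_z/\sqrt N)\le v_z^2g_N$. Averaging over outcomes,
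$$\sum_z\iota_{u,x}(z)\le g_N.$$
Given $X=x$, the mean of the $u$-th term of (5) is therefore at most $g_N\max_z\Pr[Z_{t(u)}=z\mid X=x]$. Sum over $u$ and average over $x$.

(b) Bob measures $\Gamma_{\hat z}$ on each register, where $\hat z$ is the best guess of $Z$ from $X$, and Charlie reads his register. Call the whole measurement $\mathcal M$. If $Z=\hat z$, each of Bob's outcomes carries $g_N$ bits about the corresponding bit of Charlie. Otherwise it carries none. So (4), with $n=1$, equals the claimed bound, and Corollary 3(b) applies. ∎

### 5.5 Proof of Lemma 5

**Construction.** Let $K,\Delta,L\ge2$ be integers, to be chosen large in this order. By Fact 2 there is a bipartite graph of girth greater than $2L$, with $d$ vertices $i$ of degree $K\Delta$ and $Kd$ vertices $z$ of degree $\Delta$. Put
$$u_z=\Delta^{-1/2}\sum_{i\sim z}|i\rangle,\qquad\Pi_z=|u_z\rangle\langle u_z|,\qquad D_z=\Delta^{-1}\sum_{i\sim z}|i\rangle\langle i|,\qquad\Sigma=\sum_z\Pi_z.$$
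Then $\Pi_z\le\Delta D_z$ and $\sum_zD_z=KI$. We first prove (a), and (b) with $\eta/2$ in place of $\eta$, for these projectors. We then complete them to a multiple of $I$.

**Part (a).** We have $\operatorname{Tr}\Sigma=Kd$. There are no 4-cycles, so $\operatorname{Tr}\Sigma^2\le Kd(1+K)$. Take $M_z=\Sigma^{-1/2}\Pi_z\Sigma^{-1/2}$, completed arbitrarily on $\ker\Sigma$. The Cauchy–Schwarz and Hölder inequalities give
$$\sum_z\operatorname{Tr}M_z\Pi_z\ge\frac{(\operatorname{Tr}\sqrt\Sigma)^2}{Kd}\ge\frac{(\operatorname{Tr}\Sigma)^3}{Kd\operatorname{Tr}\Sigma^2}\ge\frac K{K+1}\,d.$$
Fix $K\ge1/\eta$.

**Part (b): reduction to a trace.** Let $z(y)$ attain the maximum. Define
$$\zeta_y=(\langle u_{z(y)}|\otimes I)v_y,\qquad a_y=\langle\zeta_y|\Phi|\zeta_y\rangle\in[0,1],\qquad\xi_y=a_y\Phi\zeta_y,$$
$$Q_z=\sum_{y:\,z(y)=z}|\xi_y\rangle\langle\xi_y|,\qquad S=\sum_z\Pi_z\otimes Q_z.$$
Since $\{v_y\}$ is an orthonormal basis, $Q_z\le I$ and $\operatorname{Tr}S\le df$. Also $\langle v_y|u_{z(y)}\otimes\xi_y\rangle=a_y^2$. The quantity to be bounded therefore satisfies
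$$\sum_ya_y^2\le\Big\|\sum_y|u_{z(y)}\otimes\xi_y\rangle\langle v_y|\Big\|_1=\operatorname{Tr}\sqrt S.\tag{6}$$

Let $\psi(b)=b-1-\ln b\ge0$.

**Claim.** For $x>0$, numbers $b_y\in(0,1]$ and an operator $B>0$ on $\mathbb C^f$,
$$\ln\det(I+S/x)\le\sum_y\frac{b_y\langle\xi_y|B|\xi_y\rangle}x+\sum_y\psi(b_y)+d\operatorname{Tr}\psi(B)+e(x)\,df,\tag{7}$$
where
$$e(x)=\frac{K\Delta}x\Big(\frac{K\Delta}{x+K\Delta}\Big)^L+\frac K{2x^2\Delta}.$$

*Proof.* Put $Q_z'=\sum_{z(y)=z}b_y|\xi_y\rangle\langle\xi_y|\le I$. In $xI+S$, replace the terms $\Pi_z\otimes Q_z$ by $D_z\otimes Q'_z$, one $z$ at a time. At step $z$, let $H$ be $xI$ plus all the terms other than that of $z$. Then $xI\le H\le(x+K\Delta)I$.

Apply Sylvester's determinant identity, then Hadamard's inequality, then $\ln(1+s)\le bs+\psi(b)$:
$$\begin{aligned}\ln\frac{\det(H+\Pi_z\otimes Q_z)}{\det H}&\le\sum_{z(y)=z}\ln\big(1+\langle u_z\otimes\xi_y|H^{-1}|u_z\otimes\xi_y\rangle\big)\\&\le\operatorname{Tr}H^{-1}(\Pi_z\otimes Q_z')+\sum_{z(y)=z}\psi(b_y).\end{aligned}$$

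Let $i\ne i'$ be neighbours of $z$. For $j<L$, the $(i,i')$ block of $H^j$ vanishes. Otherwise a path avoiding $z$ would close a cycle of length at most $2L$. The Neumann series in $I-H/(x+K\Delta)$ then bounds the norm of that block of $H^{-1}$ by $x^{-1}(K\Delta/(x+K\Delta))^L$. Hence
$$\operatorname{Tr}H^{-1}\big((\Pi_z-D_z)\otimes Q'_z\big)\le\frac{\Delta f}x\Big(\frac{K\Delta}{x+K\Delta}\Big)^L.$$

The positive operator $H^{-1/2}(D_z\otimes Q_z')H^{-1/2}$ has rank at most $\Delta f$ and norm at most $1/(x\Delta)$. Since $s\le\ln(1+s)+s^2/2$ for $s\ge0$,
$$\operatorname{Tr}H^{-1}(D_z\otimes Q_z')\le\ln\frac{\det(H+D_z\otimes Q_z')}{\det H}+\frac f{2x^2\Delta}.$$

Combine these three bounds and sum over the $Kd$ steps. With $S'=\sum_zD_z\otimes Q_z'$, we get
$$\ln\det(I+S/x)\le\ln\det(I+S'/x)+\sum_y\psi(b_y)+e(x)\,df.$$
Finally, apply $\ln\det M\le\operatorname{Tr}(M-I)$ to $M=(I\otimes B)^{1/2}(I+S'/x)(I\otimes B)^{1/2}$. Since $\operatorname{Tr}D_z=1$, this gives (7). ∎

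**Part (b): integration.** Let $\nu$ be the measure $\mathrm dx/(2\pi\sqrt x)$ on $(0,\infty)$. It satisfies $\sqrt s=\int\ln(1+s/x)\,\mathrm d\nu$ for $s\ge0$. By concavity, $\ln\det(I+S/x)\le df\ln(1+1/x)$.

Choose a compact interval in $(0,\infty)$ outside which $\ln(1+1/x)$ has integral at most $\eta/16$. Then choose $\Delta$, and after it $L$, so that $e(x)$ has integral at most $\eta/16$ on this interval. None of these choices depends on $f$, on $\Phi$ or on the basis.

The first three terms on the right of (7) are nonnegative. So, for any measurable choices $b_y(x)$ and $B(x)$, the trace $\operatorname{Tr}\sqrt S$ is at most their integral over $(0,\infty)$ plus $\eta\,df/8$.

Define $b(x)\in(0,1)$ by $b^2=x(1-b)$, with $b(\infty)=1$. This is the fixed-point equation behind the Marchenko–Pastur log-determinant formula [VS99]. Since $\sqrt x=b/\sqrt{1-b}$, integration by parts gives
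$$\int\psi(b(x))\,\mathrm d\nu=\frac1\pi\int_0^1\sqrt{1-b}\,\mathrm db=\frac c4,$$
$$\int\frac{b(x)^2}x\,\mathrm d\nu=\int(1-b(x))\,\mathrm d\nu=\frac1\pi\int_0^1\frac{b\,\mathrm db}{\sqrt{1-b}}=\frac c2.$$
By scaling and Cauchy–Schwarz, for $s,s'>0$,
$$\int\psi(b(x/s))\,\mathrm d\nu=\frac c4\sqrt s,\qquad\int\frac{b(x/s)\,b(x/s')}x\,\mathrm d\nu\le\frac c2(ss')^{-1/4}.\tag{8}$$

Now choose
$$b_y=b\big(c^2x/a_y^4\big),\qquad B=b\big(x/(c^6\Phi^4)\big),$$
with the value $1$ when $a_y=0$ and on $\ker\Phi$. Apply (8) in an eigenbasis of $\Phi$. For $a_y>0$, the $y$-th summand of the first term of (7) has integral at most
$$\frac c2\cdot\frac{\langle\xi_y|\Phi^{-1}|\xi_y\rangle}{c\,a_y}=\frac{a_y^2}2,$$
where the inverse is taken on the support. For $a_y=0$ the summand vanishes. The second and third terms have integrals $\frac14\sum_ya_y^2$ and $\frac14c^4d\operatorname{Tr}\Phi^2$. Together with (6),
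$$\sum_ya_y^2\le\frac34\sum_ya_y^2+\frac{\alpha^2}4\,d\operatorname{Tr}\Phi^2+\frac\eta8\,df.$$
This is (b) with $\eta/2$ in place of $\eta$.

**Completion.** Append $J$ copies of the operator $(K\Delta I-\Sigma)/J\ge0$, with $J$ so large that its norm is at most $\sqrt{\eta/2}$. The family now sums to $K\Delta I$. Part (a) is unaffected, and the left side of (b) grows by at most $\eta\,df/2$. ∎

### 5.6 Proof of Lemma 6

(a) The pair $(X,Z^{<t})$ is the outcome of a POVM on qubit $t$. So the posterior of $Z_t$ has the form $q_z=\frac23\langle u_z|\sigma|u_z\rangle$ for a qubit state $\sigma$. In particular, $q_z\le\frac23$ and $\sum_zq_z^2\le\frac12$.

Let $\hat z$ be the best guess from $X$ alone, and write $q_{\hat z}=\frac23-e$. Then $e\ge0$ and $\mathbb Ee=e_t$. Let $q^*$ equal $\frac23$ at $\hat z$ and $\frac16$ elsewhere. We have
$$(\ln2)\,D(q\|q^*)\le\sum_z\frac{q_z^2}{q_z^*}-1\le2-\frac92q_{\hat z}^2\le6e.$$
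It follows that
$$\log3-H(q)=\tfrac13-2e+D(q\|q^*)\le\tfrac13+7e.$$
Take expectations and sum over $t$.

(b) Let $s\le n$ be the least integer with $(3/2)^s\ge2k$, and fix $s$ of the copies. Write the space of the hints and the noise as $(\mathbb C^2)^{\otimes s}\otimes\mathbb C^f$, and put $D=2^sf$.

The record has at most $kD$ values, each with a POVM element of rank at most one. Group them by the string $a\in\{1,2,3\}^s$ of best guesses for the chosen copies. This gives a POVM $\{M_a\}$ with $\sum_a\operatorname{rank}M_a\le kD$.

Let $u_a=\bigotimes_tu_{a_t}$ and $\Pi_a=|u_a\rangle\langle u_a|\otimes I$. Let $\Pi_a^t$ be the projector that tests only qubit $t$ for $u_{a_t}$. Then
$$p_{\rm guess}(Z_t|X)=\frac2{3D}\sum_a\operatorname{Tr}M_a\Pi_a^t.$$
Since $I-\Pi_a\le\sum_t(I-\Pi_a^t)$, with $t$ ranging over the chosen copies,
$$\delta:=\frac1D\sum_a\operatorname{Tr}M_a(I-\Pi_a)\le\frac32\sum_te_t.$$

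We bound $E=\sum_a\Pi_aM_a\Pi_a-I$ from both sides. Put $V=\sum_a|a\rangle\otimes\sqrt{M_a}$ and $W=\sum_a|a\rangle\otimes\sqrt{M_a}\,\Pi_a$. Then $V$ is an isometry and $\|W-V\|_2^2=\delta D$. Also $\|W\|^2\le(3/2)^s$, because $\sum_a\Pi_a=(3/2)^sI$. Therefore
$$\|E\|_2^2=\|W^\dagger W-V^\dagger V\|_2^2\le4(3/2)^s\delta D=4\cdot3^s\delta f.$$

On the other hand,
$$E=\sum_a|u_a\rangle\langle u_a|\otimes\big(Q_a-(2/3)^sI\big),\qquad Q_a=\langle u_a|M_a|u_a\rangle.$$
The matrix $(|\langle u_a|u_{a'}\rangle|^2)_{a,a'}$ has least eigenvalue $(3/4)^s$. The kernels of the $Q_a$ have total dimension at least $3^sf-kD\ge3^sf/2$. Hence
$$\|E\|_2^2\ge(3/4)^s\,(4/9)^s\,3^sf/2=f/2.$$

Thus $\delta\ge3^{-s}/8$. Averaging over all choices of $s$ copies gives $\frac1n\sum_te_t\ge1/(12s3^s)$. Finally, $s\le4(9/8)^s$ and $(3/2)^s<3k$, so $s3^s\le108k^3$. ∎

## 6 Conclusion

With free maximally mixed ancillas and unlimited one-way communication, borrowed purity does not change the two-party asymptotic rate. Each further party on the line multiplies the worst-case fraction attainable without a loan by exactly $64/(9\pi^2)$. For a fixed number of parties, a loan of $O(\log\frac1\varepsilon)$ qubits restores the full rate at error $\varepsilon$. This order is already necessary for one three-party state.

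Three questions remain open. Our protocol without a loan uses large noise registers, so it does not settle the two-party asymptotic rate when these are forbidden too. The coefficient of $\log\frac1\varepsilon$ in Theorem 2 is only located between $\frac13$ and $1$. Finally, our examples rely on the link from the hint holders to Bob, and we have not treated the rate-limited networks of [AP22, BP26], which lack that link.

## A Preliminaries

### A.1 Notation

All systems are finite-dimensional, and $\log$ has base 2. The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the operator, trace and Hilbert–Schmidt norms. We write $D(\cdot\|\cdot)$ for relative entropy, and $p_{\rm guess}(Z|X)=\sum_x\max_z\Pr[X=x,Z=z]$.

If a test accepts two states with probabilities $p$ and $q$, their relative entropy is at least $p\log\frac1q-1$, by data processing.

### A.2 Useful mathematical facts

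**Fact 1** ([HHO03]; [Dev05, Theorem 1]). From many copies of $\omega$, a single party without a loan can distill pure qubits at any rate below $D(\omega\|\tau)$, with vanishing error.

**Fact 2** ([FLS+95]). For any two degrees that are at least 2, there are finite biregular bipartite graphs with these degrees and arbitrarily large girth.

**Fact 3.** Consider a product of $s$ factors, formed from the projectors onto $b$ independent Haar-random unit vectors of $\mathbb C^f$, each of which appears. If the partition into equal factors is crossing, the mean of the product is $O(f^{-b-1})I$, for fixed $s$ as $f\to\infty$.

This is the usual genus count. The mean is a scalar by unitary invariance. Its trace is $O(f^{-s})\sum_\sigma f^{\#(\sigma\gamma)}$, where $\gamma$ is the full cycle, $\#$ counts cycles, and $\sigma$ ranges over the permutations preserving each block. One has $\#\sigma+\#(\sigma\gamma)\le s+1$, with equality only if the cycles of $\sigma$ are non-crossing [NS06, Lecture 23]. Either $\#\sigma>b$, or the cycles of $\sigma$ are the given crossing blocks. In both cases $\#(\sigma\gamma)\le s-b$.

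**Fact 4** ([NS06]). The Catalan numbers count non-crossing partitions. They are the moments of the Marchenko–Pastur density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $[0,4]$, and they determine this law. The mean of $\sqrt x$ under it is $8/(3\pi)$.
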